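# Kernel based goodness of fit tests under a sharp strong mixing condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bickel–Rosenblatt tests of $H_0:\{f=f_0\}$, where $f$ is the marginal density of a stationary process in $\mathbb R^d$. Gouriéroux and Tenreiro obtained their limit laws under geometric $\beta$-mixing. Under boundedness conditions on the one- and two-dimensional marginal laws, we prove that strong mixing at the rate $o(k^{-2})$ is enough. This holds for every bandwidth with $h_n\to0$ and $nh_n^d\to\infty$, and for every sequence of alternatives converging to $f_0$ in $L_1$. The rate cannot be relaxed to $O(k^{-2})$ for triangular arrays, nor to $O(k^{-\theta})$ with $\theta<2$ for a single process.

## 1 Introduction

Let $X_1,\dots,X_n$ be stationary $d$-dimensional observations with marginal density $f$. To test $H_0:\{f=f_0\}$, Bickel and Rosenblatt [1] compare the kernel estimator
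$$f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big)$$
with its null expectation $E_0f_n$, or with $f_0$, through
$$I_n^1(\pi)=\int\{f_n-E_0f_n\}^2\pi,\qquad I_n^2(\pi)=\int\{f_n-f_0\}^2\pi ,$$
where $\pi$ is a weight function. The limit laws rest on a central limit theorem for a degenerate U-statistic whose kernel varies with $n$. Such a theorem was proved by Hall [10] for independent data and by Takahata and Yoshihara [16] under $\beta$-mixing.

Gouriéroux and Tenreiro [9], the work closest to ours, treat geometrically $\beta$-mixing triangular arrays. Their Theorems 2.2 and 2.3 give the limit laws under alternatives $f_0+a_n\gamma+o(a_n)$, and their local power analysis follows from these two results.

Related tests for weakly dependent data are studied by Fan and Ullah [6] and by Neumann and Paparoditis [15]. General limit theorems for U-statistics with varying kernels are due to Fan and Li [5] under $\beta$-mixing and to Gao and King [8] under geometric strong mixing; see also [7, 13]. The preprint [12] states a normal limit under strong mixing with no rate, by appeal to a U-statistic theorem that it does not specify. To our knowledge, the critical rate of strong mixing has not been determined.

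We show that the critical condition is
$$k^2\alpha(k)\to0 .$$
Under strong mixing, distant blocks need not be close to independent in total variation, so neither exact coupling nor Yoshihara's inequality [17] is available. We use instead the Hilbert space covariance inequality of Dehling and Philipp [3], applied to tensor powers of truncated block sums. A dyadic decomposition removes the pairs of observations at lags that are small compared with $n$. A martingale-type argument in the spirit of [10] handles the other pairs. For a fixed kernel, the Hilbert space view of degenerate statistics of dependent data appears in [4].

Section 2 contains the central limit theorem and the expansions of the statistics. Sections 3 and 4 give the level and the local power of the tests. Section 5 shows that the mixing rate is optimal. The proofs occupy Appendices A to C.

## 2 Asymptotic properties of the quadratic statistics

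### 2.1 Assumptions

Throughout, $f_0$ is a bounded density.

**Assumption on the kernel (K).** $K$ is bounded and integrable, and $\int K=1$.

**Assumption on the bandwidth (B).** $h_n\to0$ and $nh_n^d\to\infty$.

**Assumption on the weight function ($\pi$).** $\pi$ is measurable, bounded and nonnegative.

Unlike [9], we need neither polynomial decay of $h_n$ nor any continuity of $\pi$.

### 2.2 Local alternatives

For each $n$, the observations come from a strictly stationary process $(X_{in},i\in\mathbb Z)$. We drop the second index and write $P_n$, $E_n$ for probability and expectation. The strong mixing coefficients are
$$\alpha_n(k)=\sup\{|P_n(A\cap B)-P_n(A)P_n(B)|:\ A\in\sigma(X_i,i\le0),\ B\in\sigma(X_i,i\ge k)\}.$$
They are bounded by the $\beta$-mixing coefficients $\beta_n(k)$.

**Assumptions on the process (P).**

* **(P1)** $X_0$ has a density $g_n$, and $(X_k,X_0)$ has a density $g_{kn}$ for $k\ge1$. The norms $\|g_n\|_\infty$ and $\|g_{kn}\|_2$, and the supremum of the density of $X_k-X_0$, are bounded uniformly in $k\ge1$ and $n$.
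* **(P2)** $k^2\sup_n\alpha_n(k)\to0$ as $k\to\infty$.

We speak of a *local alternative* when $\int|g_n-f_0|\to0$. This includes the null hypothesis.

In [9] the $g_n$ are uniformly bounded, $g_{kn}(y,x)\le Cg_n(x)$, and $\sup_n\beta_n(k)\le C\rho^k$ with $\rho<1$. These conditions imply (P), and the alternatives of [9] are local in our sense.

### 2.3 Asymptotic behaviour of the statistics

Define
$$H_n(y,y')=h_n^{-3d/2}\int\Big\{K\Big(\frac{x-y}{h_n}\Big)-E_nK\Big(\frac{x-X_0}{h_n}\Big)\Big\}\Big\{K\Big(\frac{x-y'}{h_n}\Big)-E_nK\Big(\frac{x-X_0}{h_n}\Big)\Big\}\pi(x)\,dx .$$
For measurable functions $\psi_n$ with $\sup_n\|\psi_n\|_\infty<\infty$, put
$$\mathcal U_n=\frac2n\sum_{1\le i<j\le n}H_n(X_i,X_j),\qquad \mathcal L_n=\frac1{\sqrt n}\sum_{i=1}^n\{\psi_n(X_i)-E_n\psi_n(X_0)\}.$$
Finally, let $K_2(z)=\int K(u)K(u+z)\,du$ and $\nu^2=\int f_0^2\pi^2\int K_2^2$.

**Theorem 2.1** *Assume* (K), (B), ($\pi$), (P) *and* $\mathrm{Var}\,\mathcal L_n\to\tau^2$. *Under any local alternative, $E_n\mathcal U_n\to0$ and*
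$$(\mathcal U_n,\mathcal L_n)\ \xrightarrow{\ d\ }\ N\left(0,\begin{bmatrix}2\nu^2&0\\0&\tau^2\end{bmatrix}\right).$$

The choice $\psi_n=0$ gives the limit of $\mathcal U_n$ alone. For the expansion, set
$$\delta_n=E_nf_n-E_0f_n,\qquad \Delta_n=nh_n^{d/2}\int\delta_n^2\pi,\qquad q_n(y)=\int K^2(u)\pi(y+uh_n)\,du .$$

**Theorem 2.2** *Assume* (K), (B), ($\pi$) *and* (P). *Whether or not $g_n$ converges, $\mathcal U_n=O_p(1)$ and*
$$nh_n^{d/2}I_n^1(\pi)=\frac1{nh_n^{d/2}}\sum_{i=1}^nq_n(X_i)+\mathcal U_n+\Delta_n+o_p\big(1+\Delta_n^{1/2}\big).$$

The second statistic reduces to the first as in [9]. Suppose that $b_n=E_0f_n-f_0$ satisfies $\|b_n\|_\infty=O(h_n^m)$, as it does for a kernel of order $m$ and a density with bounded continuous derivatives up to order $m$. Take $\psi_n(y)=h_n^{-m}\int K(u)(b_n\pi)(y+uh_n)\,du$. Expanding the square gives
$$I_n^2(\pi)=I_n^1(\pi)+\frac{2h_n^m}{\sqrt n}\mathcal L_n+2\int\delta_nb_n\pi+\int b_n^2\pi .$$
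The pair $(\mathcal H_n,\mathcal G_n)$ of [9] is then $(\mathcal U_n-E_n\mathcal U_n,\,2\mathcal L_n)$. Condition (C) of [9] makes each autocovariance of $\psi_n(X_i)$ converge, so $\mathrm{Var}\,\mathcal L_n$ converges by (P2). Thus Theorem 2.1 contains both parts of Theorem 2.2 of [9].

## 3 Goodness of fit tests

We use the two bias corrections of [9]:
$$T_n^{1,1}=nh_n^{d/2}I_n^1(\pi)-h_n^{-d/2}\int q_nf_0,\qquad T_n^{1,2}=nh_n^{d/2}I_n^1(\pi)-\frac1{nh_n^{d/2}}\sum_{i=1}^nq_n(X_i).$$
From now on $\nu>0$. Let $\Phi$ be the standard normal distribution function. Fix a level $\alpha_0\in(0,1)$, put $z_0=\Phi^{-1}(1-\alpha_0)$, and define the critical regions
$$C_n^{1,k}=\{T_n^{1,k}\ge\sqrt2\,\nu z_0\},\qquad k=1,2 .$$

**Theorem 3.1** *Assume* (K), (B), ($\pi$) *and* (P), *and let $k\in\{1,2\}$. If $g_n=f_0$, then $P_n(C_n^{1,k})\to\alpha_0$. If $g_n=g$ with $\int(g-f_0)^2\pi>0$, then $P_n(C_n^{1,k})\to1$.*

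## 4 Local power analysis

**Theorem 4.1** *Assume* (K), (B), ($\pi$) *and* (P). *Under any local alternative,*
$$P_n(C_n^{1,2})-\Phi\Big(\frac{\Delta_n}{\sqrt2\,\nu}-z_0\Big)\to0 .$$
*If moreover $\Delta_n$ is bounded, the same holds for $C_n^{1,1}$ with $\Delta_n$ replaced by $\Delta_n+h_n^{-d/2}\int q_n(g_n-f_0)$.*

The asymptotic power of $C_n^{1,2}$ is therefore the same as for independent data, and it is never below $\alpha_0$. The alternatives need not have a fixed direction. For those of [9], $\Delta_n=nh_n^{d/2}a_n^2\{\int\gamma^2\pi+o(1)\}$, and we recover the power function found there.

## 5 Optimality of the mixing rate

In this section $\pi=1$ and $f_0$ is the uniform density on $[0,1]^d$. The two test statistics then coincide, and we denote them by $T_n$. Let $\kappa=\int(K*f_0)^2$, which is positive because $\int K*f_0=1$. All the examples also satisfy the conditional density bound of [9].

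**Theorem 5.1** *Assume* (K) *and* (B), *and let $c>0$. There is an array with $g_n=f_0$ that satisfies* (P1) *and*
$$\beta_n(k)\le2c\,h_n^d\,\mathbb 1\{k<h_n^{-d/2}\}\le2c\,k^{-2},$$
*for which $E_n\mathcal U_n\to c\kappa$. If $nh_n^{3d/2}\to\mu\in[0,\infty]$, then $\mathcal U_n$ and $T_n$ converge in law to*
$$\mathcal N\quad(\mu=0),\qquad \mathcal N+\frac\kappa\mu\,\mathcal P\quad(0<\mu<\infty),\qquad \mathcal N+c\kappa\quad(\mu=\infty),$$
*where $\mathcal N\sim N(0,2\nu^2)$ and $\mathcal P$ is an independent Poisson variable with mean $c\mu$.*

So, at the rate $O(k^{-2})$ and for every bandwidth, $\mathcal U_n$ and $\mathcal U_n-E_n\mathcal U_n$ need not both converge to $N(0,2\nu^2)$. When $\mu=\infty$, the limiting size of the test can be arbitrarily close to one. When $0<\mu<\infty$, no other deterministic centring or scaling yields a nondegenerate normal limit, by convergence of types. When $\mu=0$, the example affects the centring by the expectation but not the level of the test.

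**Corollary 5.2** *Assume* (K), *and let $a(k)$ be positive and nonincreasing. The following are equivalent:*

(i) *$k^2a(k)\to0$;*

(ii) *$P_n(C_n^{1,2})\to\alpha_0$ for every bandwidth satisfying* (B) *and every array satisfying* (P1), *$g_n=f_0$ and $\sup_n\alpha_n(k)\le a(k)$ for all $k\ge1$.*

These examples are triangular arrays, as allowed by (P) and by [9]. For a single process we do not settle the endpoint $O(k^{-2})$, but the exponent 2 remains optimal.

**Theorem 5.3** *Assume* (K) *and $K\ge0$, and let $h_n=n^{-a}$ with $0<a<2/(3d)$. For every $\theta<2$ there is a stationary process, not depending on $n$, with marginal density $f_0$, that satisfies* (P1) *and $\beta(k)=O(k^{-\theta})$, and for which $T_n\to+\infty$ in probability.*

---

# APPENDICES

## A A central limit theorem for quadratic forms

### A.1 Notation and statement

Let $\mathbb H$ be a separable real Hilbert space. The symbol $\|\cdot\|$ denotes the Hilbert norm on $\mathbb H$ and on its tensor powers. We identify $\mathbb H\otimes\mathbb H$ with the Hilbert–Schmidt operators, and write $\|\cdot\|_{op}$ for the operator norm. If $0\le A\le A'$, then $\|A\|^2\le\langle A,A'\rangle\le\|A'\|^2$.

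For a random vector $U$, put $\Gamma(U)=E\,U\otimes U$ and $|U|_*=\|\Gamma(U)\|^{1/2}$. For independent $U$ and $V$ we have $E\langle U,V\rangle^k=\langle EU^{\otimes k},EV^{\otimes k}\rangle$. For any pair $(U,V)$ with an independent copy $(U',V')$,
$$\|E\,U\otimes V\|^2=E\langle U,U'\rangle\langle V,V'\rangle\le|U|_*^2|V|_*^2 .$$
Hence $|\cdot|_*$ is a seminorm, and
$$\|\Gamma(U+V)-\Gamma(U)\|\le2|U|_*|V|_*+|V|_*^2. \tag{1}$$
The letter $C$ denotes constants that do not depend on $n$.

**Theorem A.1** *Let $\varepsilon=\varepsilon_n\to0$ with $n\varepsilon\to\infty$. For each $n$, let $(\xi_i,u_i)_{i\in\mathbb Z}$ be a centred, strictly stationary sequence in $\mathbb H\times\mathbb R$, with $\|\xi_i\|+|u_i|\le C$ and with mixing coefficients satisfying* (P2). *Put $\Sigma=\Gamma(\xi_0)$ and assume that*
$$\|\Sigma\|_{op}\le C\varepsilon,\qquad E|\langle\xi_0,\xi_k\rangle|\le C\varepsilon,\qquad\|E\,\xi_0\otimes\xi_k\|\le C\varepsilon\qquad\text{for all }k\ge1. \tag{2}$$
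*Let*
$$\mathcal U_n=\frac2{n\sqrt\varepsilon}\sum_{1\le i<j\le n}\langle\xi_i,\xi_j\rangle,\qquad\mathcal L_n=\frac1{\sqrt n}\sum_{i=1}^nu_i .$$
*Then $E\,\mathcal U_n\to0$ and $\mathcal U_n=O_p(1)$. If $\|\Sigma\|^2/\varepsilon\to\nu^2$ and $\mathrm{Var}\,\mathcal L_n\to\tau^2$, then $(\mathcal U_n,\mathcal L_n)$ converges in law to $N(0,\mathrm{diag}(2\nu^2,\tau^2))$.*

Note that $\|\Sigma\|^2\le\|\Sigma\|_{op}\,\mathrm{tr}\,\Sigma\le C\varepsilon$. So $\mathcal U_n=O_p(1)$ follows from the last assertion, applied along subsequences with $u_i=0$.

For real $x\ge1$ write $\alpha(x)=\sup_n\alpha_n(\lceil x\rceil)$ and $\eta(x)=\sup_{y\ge x}y^2\alpha(y)$. The function $\eta$ is bounded and tends to zero. For a finite set $I\subset\mathbb Z$, let $S_I=\sum_{i\in I}\xi_i$.

### A.2 Moment inequalities

The first lemma is due to Dehling and Philipp [3]. We recall how it follows from Grothendieck's inequality.

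**Lemma A.2** *There is a universal constant $c_0$ with the following property. If $U,V$ are bounded random vectors in a separable Hilbert space, and $\alpha$ is the strong mixing coefficient between $\sigma(U)$ and $\sigma(V)$, then*
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le c_0\,\alpha\,\|U\|_\infty\|V\|_\infty .$$
*The same bound holds for $\|E\,U\otimes V-EU\otimes EV\|$.*

*Proof.* Grothendieck's inequality (see [14]) states that, for a finite real matrix $(a_{ij})$ and vectors $x_i,y_j$ in the unit ball of a Hilbert space,
$$\Big|\sum a_{ij}\langle x_i,y_j\rangle\Big|\le K_G\max_{s_i,t_j=\pm1}\Big|\sum a_{ij}s_it_j\Big|,$$
with $K_G$ universal. By approximation we may assume that $U$ and $V$ are simple, with level sets $A_i$ and $B_j$. For $a_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$ the maximum is at most $4\alpha$, which gives the first bound. For the second, apply the first to $U$ and $AV$, where $\|A\|\le1$. ∎

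By (2) and Lemma A.2, both $|E\langle\xi_0,\xi_k\rangle|$ and $\|E\,\xi_0\otimes\xi_k\|$ are at most $C\min\{\varepsilon,\alpha(k)\}$ for $k\ge1$. For fixed $\delta>0$ and large $n$,
$$\sum_{k\ge1}\min\{\varepsilon,\alpha(k)\}\le\delta\sqrt\varepsilon+\frac{2\sqrt\varepsilon}\delta\,\eta\Big(\frac\delta{\sqrt\varepsilon}\Big).$$
The sum is therefore $o(\sqrt\varepsilon)$. This proves $E\,\mathcal U_n\to0$. It also shows that, uniformly over nonempty finite sets $I$,
$$\Big\|\frac{\Gamma(S_I)}{|I|}-\Sigma\Big\|=o(\sqrt\varepsilon),\qquad\|\Gamma(S_I)\|\le C|I|\sqrt\varepsilon,\qquad\|\Gamma(S_I)\|_{op}=|I|\,o(\sqrt\varepsilon). \tag{3}$$

The next lemma is a tensor version of the classical largest gap argument (cf. [2]).

**Lemma A.3** *Let $\zeta_1,\dots,\zeta_\ell$ be centred, with $\|\zeta_a\|\le B$. Suppose that, for all $i$ and all $j\ge1$, the strong mixing coefficient between $(\zeta_a)_{a\le i}$ and $(\zeta_a)_{a\ge i+j}$ is at most $\vartheta/j^2$. Let $Y=\ell^{-1/2}\sum_a\zeta_a$, and let $A$ be self-adjoint with $\|A\|_{op}\le1$. Then, with a universal $C$,*

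(i) $E\|Y\|^2\le\max_aE\|\zeta_a\|^2+CB^2\vartheta$;

(ii) $\mathrm{Var}\langle Y,AY\rangle\le2\|\Gamma(Y)\|^2+CB^4(\ell^{-1}+\vartheta)$;

(iii) $\|EY^{\otimes4}\|\le3\|\Gamma(Y)\|^2+4B^2\ell^{-1}\max_a\|\Gamma(\zeta_a)\|+CB^4\vartheta$.

*Proof.* Part (i) is immediate from Lemma A.2. For the other two, let $\Lambda(x_1,\dots,x_4)$ be either $\langle x_1,Ax_2\rangle\langle x_3,Ax_4\rangle$ or $\langle\mathsf T,x_1\otimes\dots\otimes x_4\rangle$, where $\|\mathsf T\|\le1$.

However the four arguments are split into two nonempty groups, $\Lambda$ is the inner product of a function of the first group with a function of the second. Each function has norm at most the product of the norms of its arguments. For the second form this follows by contracting $\mathsf T$ with one group. For the first form the only case that needs comment is
$$\langle x_1,Ax_2\rangle\langle x_3,Ax_4\rangle=\langle x_1\otimes x_3,\ Ax_2\otimes Ax_4\rangle,$$
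together with the case obtained by exchanging $x_3$ and $x_4$.

Let $\mathrm{cum}(a_1,\dots,a_4)$ be $E\Lambda(\zeta_{a_1},\dots,\zeta_{a_4})$ minus three pairing terms. A pairing term is the same expectation computed after splitting the arguments into two pairs and making the pairs independent.

Suppose that the largest gap between consecutive ordered indices is $j\ge1$, and split the arguments at this gap. By Lemma A.2, making the two groups independent changes $E\Lambda$ by at most $c_0B^4\vartheta/j^2$. The resulting expectation is zero if one group is a singleton, and is one of the pairing terms otherwise. Every other pairing contains a pair that straddles the gap. Conditioning on its other pair and using Lemma A.2 bounds that pairing term by $c_0B^4\vartheta/j^2$. Thus $|\mathrm{cum}|\le CB^4\vartheta/j^2$.

At most $C\ell j^2$ quadruples have largest gap $j$. So the quadruples with $j\ge1$ contribute at most $CB^4\vartheta\ell^2$ to the sum of all the $|\mathrm{cum}|$.

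If the four indices equal $a$, then $|\mathrm{cum}|\le4B^4$. For the second form we also have $|\mathrm{cum}|\le4B^2\|\Gamma(\zeta_a)\|$. Indeed $\|\Gamma(\zeta_a)\|\le B^2$ and, with an independent copy $\zeta_a'$,
$$\|E\zeta_a^{\otimes4}\|^2=E\langle\zeta_a,\zeta_a'\rangle^4\le B^4\|\Gamma(\zeta_a)\|^2 .$$

Now sum over all quadruples and divide by $\ell^2$. For the first form the pairing terms add up to $(E\langle Y,AY\rangle)^2+2\,\mathrm{tr}\{(A\Gamma(Y))^2\}$, which gives (ii). For the second form their sum is at most $3\|\Gamma(Y)\|^2$, and taking the supremum over $\mathsf T$ gives (iii). ∎

Apply (i) and (ii), with $A$ the identity, to the $\xi_i$ and to the $u_i$. Since $\|\Gamma(Y)\|\le E\|Y\|^2$, we obtain for every interval $I$
$$E\|S_I\|^4\le C|I|^2,\qquad E\Big(\sum_{i\in I}u_i\Big)^4\le C|I|^2. \tag{4}$$

### A.3 Pairs near the diagonal

For $k\ge0$ let $w_k=n2^{-k}$ and $I_{k,a}=\mathbb Z\cap((a-1)w_k,aw_k]$, $1\le a\le2^k$. Let $R_k$ be the sum of $\langle\xi_i,\xi_j\rangle/(n\sqrt\varepsilon)$ over the pairs $i<j$ that lie in the same interval, or in consecutive intervals, of level $k$.

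**Lemma A.4** *For each fixed $k_0$, $\limsup_nE|R_{k_0}|\le C2^{-k_0/2}$, where $C$ does not depend on $k_0$.*

*Proof.* Fix $\delta\in(0,1)$ and define $k_1$ by $\delta\le w_{k_1}\sqrt\varepsilon<2\delta$. For large $n$ we have $k_1>k_0$ and $w_{k_1}\ge1$. The pairs in $R_{k_1}$ have lag less than $2w_{k_1}$, so (2) gives $E|R_{k_1}|\le C\delta$.

Let $k_0<k\le k_1$, and write
$$w=w_k,\qquad x=w\sqrt\varepsilon\ge\delta,\qquad\lambda=x/\delta^3,\qquad\eta=\eta(\delta/\sqrt\varepsilon).$$
Then $\alpha(y)\le\eta/y^2$ for $y\ge w$. We have
$$R_{k-1}-R_k=2^{-k}\sum Z_{a,a'},\qquad Z_{a,a'}=\frac{\langle U,V\rangle}{\sqrt\varepsilon},\qquad U=\frac{S_{I_{k,a}}}{\sqrt w},\quad V=\frac{S_{I_{k,a'}}}{\sqrt w}.$$
The sum runs over the pairs with $a'=a+2$, and those with $a'=a+3$ and $a$ odd. It has at most $2^{k+1}$ terms, and in each term the two intervals are more than $w$ apart.

By (3) and (4), $\|\Gamma(U)\|\,\|\Gamma(V)\|\le C\varepsilon$ and $E\|U\|^4+E\|V\|^4\le C$. Applying Lemma A.2 to each product $\langle\xi_i,\xi_j\rangle$ gives
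$$|EZ|\le Cw\alpha(w)/\sqrt\varepsilon\le C\eta/x. \tag{5}$$

*The truncated part.* Let $Z'=Z\,\mathbb 1\{\|U\|^2\le\lambda\}\,\mathbb 1\{\|V\|^2\le\lambda\}$, so that $|Z'|\le\lambda/\sqrt\varepsilon$. Lemma A.2, applied to the truncations of $U\otimes U$ and $V\otimes V$, gives
$$EZ'^2\le C+c_0\lambda^2\alpha(w)/\varepsilon\le C(1+\eta\delta^{-6}).$$
If $b\ge a+5$, the indices involved in $Z'_{a,a'}$ and in $Z'_{b,b'}$ are more than $(b-a-4)w$ apart. The covariance of these two variables is then at most $C\eta\delta^{-6}(b-a-4)^{-2}$ in absolute value. Consequently
$$\mathrm{Var}\Big(2^{-k}\sum Z'_{a,a'}\Big)\le C2^{-k}(1+\eta\delta^{-6}). \tag{6}$$

*The remainder.* We have $E\{(1+\|U\|^2)(1+\|V\|^2)\}\le C$. By the Cauchy–Schwarz inequality,
$$\big(E|Z|\mathbb 1\{\|U\|^2>\lambda\}\big)^2\le\frac C\varepsilon\,E\Big\langle\frac{U\otimes U\,\mathbb 1\{\|U\|^2>\lambda\}}{1+\|U\|^2},\ \frac{V\otimes V}{1+\|V\|^2}\Big\rangle .$$
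Both tensors have norm at most one. Their expectations are nonnegative operators, bounded above by $\Gamma(U)/\lambda$ and $\Gamma(V)$ respectively. By Lemma A.2 the right-hand side is at most $C\{\lambda^{-1}+\alpha(w)/\varepsilon\}$. The same holds with $U$ and $V$ exchanged, so
$$E|Z-Z'|\le C\big(\delta^{3/2}x^{-1/2}+\eta^{1/2}x^{-1}\big). \tag{7}$$

Combining (5), (6) and (7),
$$E|R_{k-1}-R_k|\le C\big\{2^{-k/2}(1+\eta\delta^{-6})^{1/2}+\delta^{3/2}x^{-1/2}+(\eta+\eta^{1/2})x^{-1}\big\}.$$
As $k$ varies, $x$ runs through a geometric progression of ratio 2 whose terms are at least $\delta$. Summing over $k$,
$$E|R_{k_0}|\le C\big\{2^{-k_0/2}(1+\eta\delta^{-6})^{1/2}+\delta+(\eta+\eta^{1/2})/\delta\big\}.$$
Let $n\to\infty$, so that $\eta\to0$, and then let $\delta\to0$. ∎

### A.4 Modification of the long blocks

Fix $M=2^{k_0}$, and put
$$w=n/M,\qquad I_b=I_{k_0,b},\qquad\omega=(n\varepsilon)^{1/10},\qquad J_b=\mathbb Z\cap\big((b-1)w,\ bw-n/\omega\big].$$
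In the rest of this appendix, $o(\cdot)$ refers to $n\to\infty$ with $M$ fixed. The constants $C$ do not depend on $M$, and inequalities hold for $n\ge n_0(M)$.

We shall need fourth moment tensors of order $\varepsilon$, which Lemma A.3 does not give for $S_{I_b}/\sqrt w$. We obtain them by truncating at the scale $\sqrt n$.

**Lemma A.5** *Assume $\|\Sigma\|^2/\varepsilon\to\nu^2$. There are centred vectors $Y_1,\dots,Y_M$, with $Y_b$ a function of $(\xi_i)_{i\in J_b}$, such that*
$$|w^{-1/2}S_{I_b}-Y_b|_*^2=o(\sqrt\varepsilon). \tag{8}$$
*Moreover, every normalized sum $Y=k^{-1/2}(Y_{a+1}+\dots+Y_{a+k})$, $k\ge1$, satisfies*
$$\|Y\|^2\le C\omega\sqrt n,\qquad E\|Y\|^2\le C,\qquad\|\Gamma(Y)-\Sigma\|=o(\sqrt\varepsilon),\qquad\|EY^{\otimes4}\|\le C\varepsilon, \tag{9}$$
*and, for every $b$,*
$$\varepsilon^{-1}\langle Y,\Gamma(Y_b)Y\rangle\to\nu^2\quad\text{in }L_1. \tag{10}$$

*Proof.* Let $p=\lfloor\sqrt n\rfloor$, $r=\lceil p/\omega\rceil$ and $\ell=\lfloor(w-n/\omega-1)/(p+r)\rfloor$, so that $\ell p\sim w$. In each $J_b$ choose $\ell$ intervals of $p$ integers, each followed by $r$ unused integers. List all these intervals in increasing order as $Q_1,\dots,Q_{M\ell}$. Define
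$$\chi_a=\frac{S_{Q_a}}{\sqrt p},\qquad\zeta_a=\chi_a\mathbb 1\{\|\chi_a\|^2\le\omega\}-E\big[\chi_a\mathbb 1\{\|\chi_a\|^2\le\omega\}\big],\qquad Y_b=\frac1{\sqrt\ell}\sum_{Q_a\subset J_b}\zeta_a .$$
The intervals $Q_a$ and $Q_{a+j}$ are more than $jr$ apart. So Lemma A.3 applies to consecutive $\zeta_a$, with $B^2=4\omega$ and $\vartheta=C\omega^2/n$.

Let $A=E[\chi_1\otimes\chi_1\mathbb 1\{\|\chi_1\|^2>\omega\}]$. Then $\Gamma(\chi_a-\zeta_a)\le A\le\Gamma(\chi_1)$, and $\mathrm{tr}A\le C/\omega$ by (4). By (2) and (3),
$$\|A\|^2\le\langle A,\Gamma(\chi_1)\rangle\le\|\Sigma\|_{op}\,\mathrm{tr}A+\|\Gamma(\chi_1)\|\,\|\Gamma(\chi_1)-\Sigma\|=o(\varepsilon).$$
Since $\|\chi_a-\zeta_a\|^2\le Cp$, Lemma A.2 yields
$$\Big|\ell^{-1/2}\sum_{Q_a\subset J_b}(\chi_a-\zeta_a)\Big|_*^2\le\|A\|+Cp\vartheta\le\|A\|+\frac{C\omega^2}{\sqrt n}=o(\sqrt\varepsilon).$$
Only $o(w)$ indices of $I_b$ are unused, and $\ell p\sim w$. Hence (3) gives $|w^{-1/2}S_{I_b}-\ell^{-1/2}\sum_{Q_a\subset J_b}\chi_a|_*^2=o(\sqrt\varepsilon)$. This proves (8).

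The first bound in (9) holds because $\|Y\|^2\le4\omega M\ell$. The second follows from Lemma A.3(i). The third follows from (8), (3) and (1). For the fourth, note that $\|\Gamma(\zeta_a)\|\le\|\Gamma(\chi_a)\|\le C\sqrt\varepsilon$. Lemma A.3(iii) then gives
$$\|EY^{\otimes4}\|\le C\varepsilon+C\omega\sqrt\varepsilon/\ell+C\omega^4/n .$$
The last two terms are $o(\varepsilon)$, because $\ell\sim\sqrt n/M$ and $\omega^{10}=n\varepsilon$.

For (10), let $D=\Gamma(Y_b)-\Sigma$ and let $|D|$ be its operator absolute value. Then
$$E|\langle Y,DY\rangle|\le\langle|D|,\Gamma(Y)\rangle\le\|D\|\,\|\Gamma(Y)\|=o(\varepsilon).$$
The variable $\varepsilon^{-1}\langle Y,\Sigma Y\rangle$ has mean $\varepsilon^{-1}\langle\Sigma,\Gamma(Y)\rangle\to\nu^2$. Since $\|\Sigma/\varepsilon\|_{op}\le C$, Lemma A.3(ii) bounds its variance by $C(\varepsilon+\omega^2/\ell+\omega^4/n)$, which tends to zero. ∎

### A.5 Proof of Theorem A.1

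**i) Reduction to $M$ terms.** Let $a\le b-2$. The difference $w^{-1}\langle S_{I_a},S_{I_b}\rangle-\langle Y_a,Y_b\rangle$ is a sum of two products $\langle U,V\rangle$. In each of them:

* $U$ and $V$ depend on indices more than $w$ apart;
* $E\|U\|^2+E\|V\|^2\le C$, by (4) and (9);
* $\|\Gamma(U)\|\,\|\Gamma(V)\|=o(\varepsilon)$, by (3), (8) and (9).

Truncate $\|U\|^2$ and $\|V\|^2$ at $\omega$, and apply Lemma A.2 to the tensor squares. For every $\delta>0$ this gives
$$P\big(|\langle U,V\rangle|>\delta\sqrt\varepsilon\big)\le\frac C\omega+\frac{o(\varepsilon)+c_0\omega^2\alpha(w)}{\delta^2\varepsilon}\to0 .$$
Put
$$V_b=\frac1{\sqrt M}\sum_{a\le b-2}Y_a,\qquad D_b=\frac{2\langle V_b,Y_b\rangle}{\sqrt{M\varepsilon}},\qquad G_b=\frac1{\sqrt n}\sum_{i\in J_b}u_i .$$
We have shown the first of the two relations
$$\mathcal U_n=2R_{k_0}+\sum_{b=1}^MD_b+o_p(1),\qquad\mathcal L_n=\sum_{b=1}^MG_b+o_p(1). \tag{11}$$
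The second holds because only $o(n)$ indices are omitted and $|Eu_0u_k|\le C\alpha(k)$ is summable. The same domination shows that $\mathrm{Var}\,\mathcal L_n$ and $M\,EG_b^2$ both equal $\sum_{k\in\mathbb Z}Eu_0u_k+o(1)$. Hence $EG_b^2\to\tau^2/M$.

Fix $s,t\in\mathbb R$, on which constants may now depend. Let
$$W_b=sD_b+tG_b,\qquad F_b=\exp\{\mathrm i(W_1+\dots+W_b)\},\qquad F_0=1 .$$
The pairs $(F_{b-1},V_b)$ and $(Y_b,G_b)$ depend on indices more than $n/\omega$ apart. Their mixing coefficient is therefore at most $\bar\alpha=C\omega^2/n^2$. We write $E^*$ for expectation when these two pairs are made independent.

**ii) The first two moments.** In $\mathbb H\oplus\mathbb R$, $W_b$ is the inner product of
$$\big(2sV_b/\sqrt{M\varepsilon},\ tn^{1/4}\big)\qquad\text{and}\qquad\big(Y_b,\ n^{-1/4}G_b\big).$$
By (9), the product of the supremum norms of these vectors is at most $C\omega\sqrt{n/\varepsilon}$. Apply Lemma A.2 to them and to their tensor squares, after multiplying the first factor by the real or imaginary part of $F_{b-1}$. For $j=1,2$ we get
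$$|EF_{b-1}W_b^j-E^*F_{b-1}W_b^j|\le C\bar\alpha\,\omega^2n/\varepsilon\le C\omega^4/(n\varepsilon)\to0 .$$
Now $E^*F_{b-1}W_b=0$, and
$$E^*F_{b-1}W_b^2=\frac{4s^2}{M\varepsilon}E\big[F_{b-1}\langle V_b,\Gamma(Y_b)V_b\rangle\big]+t^2EF_{b-1}\,EG_b^2+\frac{4st}{\sqrt{M\varepsilon}}\big\langle E[F_{b-1}V_b],E[G_bY_b]\big\rangle .$$
For a real variable $G$ and a vector $U$, we have $\|E[GU]\|^2\le EG^2\,\|\Gamma(U)\|_{op}$. By (2) and (9), $\|\Gamma(V_b)\|_{op}$ and $\|\Gamma(Y_b)\|_{op}$ are $o(\sqrt\varepsilon)$. So the last term tends to zero. Using (10) for the first term, we obtain
$$EF_{b-1}W_b=o(1),\qquad EF_{b-1}W_b^2=\sigma_b^2\,EF_{b-1}+o(1),\qquad\sigma_b^2=\frac{4s^2\nu^2(b-2)_+}{M^2}+\frac{t^2\tau^2}M. \tag{12}$$

**iii) The Taylor remainder.** By (9), $E^*\langle V_b,Y_b\rangle^4\le C\varepsilon^2$. Let $\Omega_b=\{\|V_b\|^2\le\omega,\ \|Y_b\|^2\le\omega\}$. Lemma A.2, applied to the truncated fourth tensor powers, gives
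$$E\big[\langle V_b,Y_b\rangle^4\mathbb 1_{\Omega_b}\big]\le C\varepsilon^2+c_0\bar\alpha\,\omega^4\le C\varepsilon^2 .$$
Applied to tensor squares, and followed by the Cauchy–Schwarz inequality under $E^*$, it gives
$$E\big[\langle V_b,Y_b\rangle^2\mathbb 1\{\|V_b\|^2>\omega\}\big]\le C\varepsilon\,P(\|V_b\|^2>\omega)^{1/2}+C\bar\alpha\,\omega^2n=o(\varepsilon).$$
The same holds on $\{\|Y_b\|^2>\omega\}$. Hence $E[|D_b|^3\mathbb 1_{\Omega_b}]\le CM^{-3/2}$ and $E[D_b^2\mathbb 1_{\Omega_b^c}]\to0$. Also $E|G_b|^3\le CM^{-3/2}$ by (4).

The function $\varrho(x)=\min(x^2,|x|^3)$ satisfies $\varrho(x+y)\le8\varrho(x)+8\varrho(y)$. Therefore
$$\limsup_nE\varrho(W_b)\le CM^{-3/2}. \tag{13}$$

**iv) Conclusion.** We have $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\varrho(x)$. So (12) and (13) give
$$\limsup_n\big|EF_b-(1-\sigma_b^2/2)EF_{b-1}\big|\le CM^{-3/2}.$$
For large $M$, all the factors $1-\sigma_b^2/2$ lie in $[0,1]$. Iterating over $b$, and using (11) and Lemma A.4, we find
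$$\limsup_n\Big|Ee^{\mathrm i(s\mathcal U_n+t\mathcal L_n)}-\prod_{b=1}^M(1-\sigma_b^2/2)\Big|\le CM^{-1/2}.$$
As $M\to\infty$, the product tends to $\exp(-s^2\nu^2-t^2\tau^2/2)$. ∎

## B Application to the kernel statistics

### B.1 Proof of Theorem 2.1

Write $h=h_n$, $\varepsilon=h^d$ and $K_h=\varepsilon^{-1}K(\cdot/h)$. In $\mathbb H=L_2(\mathbb R^d)$ define
$$\Psi(y)=\sqrt\varepsilon\,K_h(\cdot-y)\sqrt{\pi(\cdot)},\qquad\bar\Psi=E_n\Psi(X_0),\qquad\xi_i=\Psi(X_i)-\bar\Psi .$$
Then $\|\Psi(y)\|^2=q_n(y)\le C$ and $H_n(X_i,X_j)=\langle\xi_i,\xi_j\rangle/\sqrt\varepsilon$. We take $u_i=\psi_n(X_i)-E_n\psi_n(X_0)$ and check the hypotheses of Theorem A.1.

**i) Condition (2).** The function $\tilde K(z)=\|\pi\|_\infty\int|K(u)K(u+z)|\,du$ is bounded and integrable, and $|\langle\Psi(y),\Psi(y')\rangle|\le\tilde K((y-y')/h)$. Since $g_n$ is uniformly bounded, $\sup_y|\langle\Psi(y),\bar\Psi\rangle|\le C\varepsilon$ and $\|\bar\Psi\|^2\le C\varepsilon$. So, uniformly in $i$ and $j$,
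$$\langle\xi_i,\xi_j\rangle=\langle\Psi(X_i),\Psi(X_j)\rangle+O(\varepsilon). \tag{14}$$
The bound on the density of $X_k-X_0$ now gives $E_n|\langle\xi_0,\xi_k\rangle|\le C\varepsilon$.

By Young's inequality, for $\varphi\in\mathbb H$,
$$\langle\varphi,\Sigma\varphi\rangle\le E_n\langle\Psi(X_0),\varphi\rangle^2\le\varepsilon\|g_n\|_\infty\|\pi\|_\infty\|K\|_1^2\|\varphi\|^2 .$$
Finally, $E_n\Psi(X_k)\otimes\Psi(X_0)$ is the function $\varepsilon(\sqrt\pi\otimes\sqrt\pi)\{(K_h\otimes K_h)*g_{kn}\}$ on $\mathbb R^{2d}$. Its norm is at most $\varepsilon\|\pi\|_\infty\|K\|_1^2\|g_{kn}\|_2$. Together with $\|\bar\Psi\otimes\bar\Psi\|\le C\varepsilon$, this proves (2).

**ii) The asymptotic variance.** We have $\|\Sigma-\Gamma(\Psi(X_0))\|\le C\varepsilon$, and
$$\varepsilon^{-1}\|\Gamma(\Psi(X_0))\|^2=\iint k_n(y,z)^2g_n(y)g_n(y-zh)\,dy\,dz,$$
where $k_n(y,z)=\int K(u)K(u+z)\pi(y+uh)\,du$.

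Fix $z$. Translations are continuous in $L_1$ and in $L_1^{loc}$, and all the functions involved are uniformly bounded. Hence $g_n(\cdot)g_n(\cdot-zh)\to f_0^2$ in $L_1$, and $k_n(\cdot,z)\to K_2(z)\pi$ in $L_1(f_0(y)dy)$. The integral over $y$ thus tends to $K_2(z)^2\int f_0^2\pi^2$, and it is bounded by $C\tilde K(z)^2$. Dominated convergence gives $\|\Sigma\|^2/\varepsilon\to\nu^2$. ∎

### B.2 Proof of Theorem 2.2

Step i) above does not use the convergence of $g_n$, so $\mathcal U_n=O_p(1)$ by Theorem A.1. With $S=\xi_1+\dots+\xi_n$, we have $\sqrt\pi(f_n-E_nf_n)=S/(n\sqrt\varepsilon)$. Therefore
$$n\sqrt\varepsilon\,I_n^1(\pi)=\frac1{n\sqrt\varepsilon}\sum_{i=1}^n\|\xi_i\|^2+\mathcal U_n+2\langle S,\sqrt\pi\,\delta_n\rangle+\Delta_n .$$
By (14), replacing $\|\xi_i\|^2$ by $q_n(X_i)$ changes the right-hand side by $O(\sqrt\varepsilon)$. By (3),
$$E_n\langle S,\sqrt\pi\,\delta_n\rangle^2\le\|\Gamma(S)\|_{op}\int\delta_n^2\pi=o(1)\,\Delta_n .\qquad∎$$

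### B.3 Proofs of Theorems 3.1 and 4.1

Theorem 2.2 and the bound $\mathrm{Var}\sum_iq_n(X_i)\le Cn$ give
$$T_n^{1,2}=\mathcal U_n+\Delta_n+o_p(1+\Delta_n^{1/2}),\qquad T_n^{1,1}=T_n^{1,2}+\varepsilon^{-1/2}\int q_n(g_n-f_0)+o_p(1). \tag{15}$$
Every subsequence has a further subsequence along which the deterministic terms converge in $[-\infty,\infty]$. Along it, Theorem 2.1 and (15) give the conclusions of Theorem 4.1. This proves Theorem 4.1, and the case $g_n=f_0$ gives the level.

For a fixed alternative $g$, $\delta_n\to g-f_0$ in $L_2$, so $\Delta_n\sim n\sqrt\varepsilon\int(g-f_0)^2\pi$. Since $\varepsilon^{-1/2}=o(n\sqrt\varepsilon)$, both statistics in (15) tend to $+\infty$ in probability. ∎

## C Construction of the counterexamples

### C.1 Processes with rare clusters

Consider a finite or countable family of types $j\in\mathbb N$. Type $j$ has a length $r_j\in\mathbb N$, a resolution $L_j\in\mathbb N$ and a probability $p_j$. Put $v_j=L_j^{-d}$, and assume $\sum_jr_jp_j/v_j<\infty$. For $i,t\in\mathbb Z$ take independent variables:

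* $Z_i$, uniform on $[0,1]^d$;
* $B_{j,t}$, Bernoulli with parameter $p_j$;
* $A_{j,t}$, uniform on $\{0,\dots,L_j-1\}^d$.

If $B_{j,t}=1$, we call $(j,t)$ a *trigger*, and say that it covers the times $t,\dots,t+r_j-1$. Almost surely each time is covered by finitely many triggers.

If $i$ is not covered, set $X_i=Z_i$. Otherwise attach $i$ to the covering trigger $(j,t)$ with the largest $j$ and, among those, the largest $t$. Then set $X_i=(A_{j,t}+Z_i)/L_j$. The times attached to one trigger form a *cluster*, and each uncovered time is a cluster by itself.

The process is strictly stationary. Given $\mathbf B=(B_{j,t})$, each $X_i$ is uniform and different clusters are independent. Two given times share a cluster of type $j$ with probability at most $r_jp_j$, and their conditional joint density is then at most $1/v_j$. So the density of $(X_k,X_0)$ is at most $1+\sum_jr_jp_j/v_j$. It is supported in $[0,1]^{2d}$, and (P1) follows.

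Now replace all the variables with time index at most 0 by independent copies. This produces a copy of $(X_i)_{i\ge k}$ that is independent of $(X_i)_{i\le0}$. The copy equals the original unless an old or new trigger with $t\le0$ covers $k$. Hence
$$\beta(k)\le2\sum_{j:\,r_j>k}r_jp_j. \tag{16}$$

Intersect the clusters with $\{1,\dots,n\}$. Write $\mathcal U_n=\mathcal U_n^{in}+\mathcal U_n^{out}$, according to whether the two times belong to the same cluster or not. Given $\mathbf B$, the sums $S_I$ over clusters $I$ are independent and centred. They satisfy $\|\Gamma(S_I)\|\le|I|^2\|\Sigma\|$, by the triangle inequality for $|\cdot|_*$.

The products $\langle S_I,S_{I'}\rangle$, indexed by unordered pairs of distinct clusters, are therefore conditionally centred and orthogonal. The part of $\mathcal U_n^{out}$ coming from any $\mathbf B$-measurable set of such pairs has conditional second moment at most
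$$Cn^{-2}\sum|I|^2|I'|^2, \tag{17}$$
where the sum is over that set.

Since $\pi=1$, relation (14) reads
$$\langle\xi_i,\xi_{i'}\rangle=K_2\big((X_i-X_{i'})/h\big)+O(\varepsilon), \tag{18}$$
and $K_2$ is bounded and continuous. The identity in B.2, which uses no mixing, gives $T_n=\mathcal U_n+O(\sqrt\varepsilon)$ because $\delta_n=0$.

### C.2 Proofs of Theorem 5.1 and Corollary 5.2

For large $n$ use a single type, with
$$r=\lfloor\varepsilon^{-1/2}\rfloor,\qquad L=\lceil1/h\rceil,\qquad v=L^{-d},\qquad p=cv/r .$$
For the finitely many other $n$, use independent observations. Then (P1) holds uniformly in $n$. Since $v\le\varepsilon$, (16) gives the stated bound on $\beta_n$. Moreover
$$r=o(n),\qquad rp\to0,\qquad pr^2/\sqrt\varepsilon\to c,\qquad np\sim cn\varepsilon^{3/2}.$$

Let $N$ be the number of triggers with $1\le t\le n$, which is binomial with parameters $n$ and $p$. Let $N'$ be the number of triggers that cover some time in $[1,n]$, so that $EN'\le2np$. Such a trigger yields fewer than $r$ points only if its interval crosses an end of the sample, or another trigger follows it within $r-1$ steps. The expected number of these triggers is at most $2rp+nrp^2=o(np)$. Each contributes at most $Cr^2$ in absolute value to $n\sqrt\varepsilon\,\mathcal U_n^{in}$.

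By (18), a cluster of size $r$ contributes
$$\sum_{i\ne i'}K_2\Big(\frac{Z_i-Z_{i'}}{Lh}\Big)+O(r^2\varepsilon).$$
The sum has variance $O(r^3)$. Its mean is $r^2(\kappa+o(1))$, because $Lh\to1$ and $EK_2(Z_1-Z_2)=\kappa$. It follows that
$$E\Big|\mathcal U_n^{in}-c\kappa\frac N{np}\Big|\to0 .$$
As $E\,\mathcal U_n^{out}=0$, we obtain $E\,\mathcal U_n\to c\kappa$.

Let $\mathcal U_n^0$ be the statistic $\mathcal U_n$ computed from $Z_1,\dots,Z_n$. Pairs of uncovered times contribute equally to $\mathcal U_n^0$ and to $\mathcal U_n^{out}$. Put $y=N'r^2/n$. By (17), and by its analogue for the independent $Z_i$, the other pairs contribute to each statistic a term with conditional second moment at most $Cy(1+y)$. Since $Ey\le2pr^2\to0$,
$$\mathcal U_n=\mathcal U_n^0+c\kappa\frac N{np}+o_p(1).$$
Here $\mathcal U_n^0$ is independent of $N$, and converges in law to $\mathcal N$ by Theorem 2.1. In the three cases of the theorem, $N/(np)$ converges in law to $0$, to $\mathcal P/(c\mu)$ and to $1$, respectively. This proves Theorem 5.1.

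In Corollary 5.2, (i) implies (ii) by Theorem 3.1. If (i) fails, there is $c>0$ such that $k^2a(k)\ge2c$ for infinitely many $k$. Choose $k_n\to\infty$ among these integers, slowly enough that $k_n^3/n\to0$, and set $h_n^d=k_n^{-2}$. The array of Theorem 5.1 satisfies
$$\alpha_n(k)\le2ck_n^{-2}\,\mathbb 1\{k<k_n\}\le a(k),$$
and $\mu=\infty$. Its rejection probability tends to $\Phi(c\kappa/(\sqrt2\nu)-z_0)>\alpha_0$, so (ii) fails. ∎

### C.3 Proof of Theorem 5.3

Choose $\delta\in(0,1/2)$ so small that $(1+\delta)/(1/2+2\delta)\ge\theta$ and $ad(3/2+3\delta)<1$. Use the types $j\ge1$, with
$$L_j=2^j,\qquad r_j=\big\lceil v_j^{-1/2-2\delta}\big\rceil,\qquad p_j=v_j^{1+\delta}/r_j .$$
Then $\sum_jr_jp_j/v_j<\infty$, and (16) gives $\beta(k)=O(k^{-\theta})$.

The expected size of the cluster containing a given time is at most $1+\sum_jr_j^2p_j<\infty$. Hence $\sum_I|I|^2=O_p(n)$. By (17), $\mathcal U_n^{out}=O_p(1)$. The $O(\varepsilon)$ terms in (18) contribute $O_p(\sqrt\varepsilon)$ to $\mathcal U_n^{in}$. Its other terms are nonnegative, because $K\ge0$.

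Take $\rho>0$ such that $K_2\ge K_2(0)/2$ on $[-\rho,\rho]^d$. Let $j=j_n$ be the smallest type with $2^{-j}\le\rho h$. Then $v_j\asymp\varepsilon$, $r_j=o(n)$, and
$$np_j\asymp n\varepsilon^{3/2+3\delta}\to\infty .$$
The number of triggers of type $j$ with $1\le t\le n-r_j$ is therefore $np_j(1+o_p(1))$. Given such a trigger, the probability that its interval meets the interval of another trigger of type at least $j$ is at most
$$\sum_{l\ge j}(r_l+r_j)p_l\le2\sum_{l\ge j}v_l^{1+\delta}\to0 .$$
By Markov's inequality, with probability tending to one there are at least $np_j/2$ clusters of type $j$ and size $r_j$. In each of them the $K_2$ terms of (18) add up to at least $r_j(r_j-1)K_2(0)/2$. So, for some $c'>0$ and with probability tending to one,
$$T_n\ge c'\,\frac{p_jr_j^2}{\sqrt\varepsilon}-O_p(1).$$
Since $p_jr_j^2/\sqrt\varepsilon\asymp\varepsilon^{-\delta}\to\infty$, the theorem follows. ∎

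## References

[1] Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

[2] Billingsley, P. (1968). *Convergence of Probability Measures.* Wiley, New York.

[3] Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *Ann. Probab.* **10** 689–701.

[4] Dehling, H., Sharipov, O. Sh. and Wendler, M. (2015). Bootstrap for dependent Hilbert space-valued random variables with application to von Mises statistics. *J. Multivariate Anal.* **133** 200–215.

[5] Fan, Y. and Li, Q. (1999). Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing. *J. Nonparametr. Statist.* **10** 245–271.

[6] Fan, Y. and Ullah, A. (1999). On goodness-of-fit tests for weakly dependent processes using kernel method. *J. Nonparametr. Statist.* **11** 337–360.

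[7] Gao, J. and Hong, Y. (2008). Central limit theorems for generalized U-statistics with applications in nonparametric specification. *J. Nonparametr. Statist.* **20** 61–76.

[8] Gao, J. and King, M. (2004). Adaptive testing in continuous-time diffusion models. *Econometric Theory* **20** 844–882.

[9] Gouriéroux, C. and Tenreiro, C. (2001). Local power properties of kernel based goodness of fit tests. *J. Multivariate Anal.* **78** 161–190. Assumptions and theorem numbers are quoted from the July 1996 version.

[10] Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[11] Grothendieck, A. (1953). Résumé de la théorie métrique des produits tensoriels topologiques. *Bol. Soc. Mat. São Paulo* **8** 1–79.

[12] Kim, K.-H., Sin, M.-G. and Kim, O.-K. (2014). A goodness-of-fit test of the errors in nonlinear autoregressive time series models with stationary $\alpha$-mixing error terms. arXiv:1408.3388.

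[13] Kim, T. Y., Luo, Z.-M. and Kim, C. (2011). The central limit theorem for degenerate variable U-statistics under dependence. *J. Nonparametr. Statist.* **23** 683–699.

[14] Lindenstrauss, J. and Pełczyński, A. (1968). Absolutely summing operators in $\mathcal L_p$-spaces and their applications. *Studia Math.* **29** 275–326. Contains the matrix form of the inequality of [11].

[15] Neumann, M. H. and Paparoditis, E. (2000). On bootstrapping $L_2$-type statistics in density testing. *Statist. Probab. Lett.* **50** 137–147.

[16] Takahata, H. and Yoshihara, K. (1987). Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences. *Yokohama Math. J.* **35** 95–111.

[17] Yoshihara, K. (1976). Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrsch. Verw. Gebiete* **35** 237–252.
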